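\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\bbN}{\mathbb N}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbQ}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bX}{\mathbf X}
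\newcommand{\bY}{\mathbf Y}
\newcommand{\LCL}{\mathsf{LCL}}

\title{\bfseries Power Laws and Fine-Grained Learning Curves\\ for Agnostic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In noiseless binary classification, the optimal distribution-dependent learning curve of a class is exponential, linear, or arbitrarily slow, and the VCL dimension governs the constant in the linear case. Curves measured in practice usually concern real-valued predictions on noisy data, and they often follow power laws that lie outside this list.

We characterize the distribution-dependent learning curves of agnostic regression with squared loss, for arbitrary classes with values in a closed interval inside the interior of the label range. For every regular rate $R$ that is no faster than $1/n$, a class is learnable at rate $R$ if and only if it shatters no infinite tree of a corresponding type. No logarithmic factor is lost, and every such rate is optimal for some class. The optimal power-law exponent is exactly $2/(2+p)$, where $p$ is defined by a scale-sensitive version of VCL trees.

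We also solve the regression form of the strong minimax problem of Antos and Lugosi. We define a dimension $d$ such that the optimal curve is $\Theta(d)/n$ when $0<d<\infty$, and nearly exponential when $d=0$.
\end{abstract}

\tableofcontents

\section{Introduction}

How fast does the error of a learner fall as it receives more data from one fixed source? Minimax theory does not answer this question, because its hardest source may change with the sample size \citep{AL98}. For noiseless binary classification there is now a precise answer.

\begin{theorem}[\citealp{BHMHY21,BHMST23}]\label{thm:binary}
In the realizable setting, a binary class with at least three members has optimal distribution-dependent rate $e^{-n}$ or $1/n$, or requires arbitrarily slow rates. If its VCL dimension $d$ is finite, the optimal curve is $\Theta(d)/n$, up to an exponentially small term.
\end{theorem}

Theorem~\ref{thm:binary} has no place for a curve of the form $n^{-\alpha}$ with $0<\alpha<1$. Yet this is a shape that experiments commonly report, typically for a real-valued loss on noisy data \citep{Kaplan20}. For real-valued prediction, such curves are known to be optimal for particular classes \citep{AGK00,AHKKV24}. What has been missing is a criterion that applies to every class.

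\begin{question}[Learning Curves for Regression]\label{q:main}
Given a class of real-valued functions and a rate $R$, is there a learner whose excess squared loss is $O(R(n))$ on every fixed distribution? What determines the exponent of a power law, and what determines the constant when the rate is $1/n$?
\end{question}

We answer the three parts of Question~\ref{q:main}. Labels lie in $[0,1]$, and the distribution of the data is unrestricted. Hypotheses take values in $[\kappa,1-\kappa]$ for some $\kappa>0$, so that noise is possible around every prediction. Apart from this and the usual measurability condition, the class is arbitrary.

\subsection{Main Results}

\begin{enumerate}
\item We characterize learnability at every \emph{regular} rate, meaning that $R(n)$ decreases to zero and $nR(n)$ is non-decreasing. A class $\cH$ is learnable at rate $R$ if and only if it shatters no \emph{$R$-tree} (Theorem~\ref{thm:rates}).

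\item We introduce the \emph{Le Cam--Littlestone dimension} $d=\LCL(\cH)$. If $0<d<\infty$, the expected excess loss $\cE_n(A,P)$ of learner $A$ on distribution $P$ satisfies
\[
a\,d\;\le\;\inf_A\,\sup_P\,\limsup_{n\to\infty}\;n\,\cE_n(A,P)\;\le\;b\,d,
\]
where $a,b>0$ depend only on $\kappa$. If $d=0$, every rate $e^{-o(n)}$ is achievable (Theorem~\ref{thm:fine}).

\item The optimal power-law exponent of every class is
\[
\frac{2}{2+p(\cH)},
\]
where $p(\cH)$ is defined by VCL trees whose nodes are shattered with a margin. The hard marginal can be chosen independently of the learner, so unlabeled data cannot improve this exponent (Theorem~\ref{thm:power}).

\item Every regular rate is the optimal rate of some class (Theorem~\ref{thm:spectrum}).
\end{enumerate}

\subsection{Benefits of the Characterization}

\begin{itemize}
\item \textbf{A source for power laws.} They arise when a class can keep trading margin for the number of shattered points. A two-valued class has no such trade-off, and its parameter $p(\cH)$ is $0$ or $\infty$.

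\item \textbf{An effective number of parameters.} The familiar curve $d/n$ of a model with $d$ parameters extends to classes with no parametrization, smoothness or convexity.

\item \textbf{A test for when minimax exponents describe actual curves.} For a convex class, $p(\cH)$ equals the fat-shattering exponent of the uniform theory. For other classes the first can be zero while the second is infinite (Section~\ref{sec:examples}).

\item \textbf{No price for misspecification.} All our upper bounds are agnostic, and all our lower bounds are well specified. In the uniform theory these two settings can have different exponents \citep{RST17}.
\end{itemize}

\subsection{Related Works}

\paragraph{Universal Learning.}
The method of infinite trees and Gale--Stewart games is due to \citet{BHMHY21}. Our starting point is \citet{BHMST23}, who use trees with nodes of a fixed size to capture the constant, and a Ramsey argument to fix the marginal. We borrow both ideas. \citet{HM26} classify the rates of agnostic binary classification as $e^{-n}$, $e^{-o(n)}$, $o(n^{-1/2})$, or arbitrarily slow. Our treatment of the case $d=0$ and our use of a consistent learner for misspecified distributions parallel their work.

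\paragraph{Universal Rates for Regression.}
\citet{AHKKV24} study noiseless regression. They prove a trichotomy for the cut-off loss, and show that infinitely many optimal rates occur for the absolute loss. The closest work on our setting is by \citet{HRW26}, who study agnostic squared loss for finite and countable classes. They ask when universal and uniform guarantees are compatible, and exhibit exponential, nearly exponential and arbitrarily slow rates. They do not characterize the achievable rates of a general class.

\paragraph{Nonparametric Statistics.}
Local packings and metric entropy govern minimax estimation \citep{LeCam73,Birge83,YB99,RST17}, and the nodes of our trees are local packings in this sense. Lower bounds for a fixed distribution were proved for smoothness classes by \citet{AGK00}. The construction for Theorem~\ref{thm:spectrum} follows their method.

\section{Preliminaries}

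\begin{notation}
Fix a Polish space $\cX$ and $0<\kappa<1/2$, and let $I=[\kappa,1-\kappa]$. For a sequence $\bz$, we write $\bz_{\le s}$ for its first $s$ entries, $h(\bz)$ for $(h(z_i))_i$, and $\bz_\pi$ for $(z_{\pi(i)})_i$. The Euclidean norm is $\|\cdot\|$, and the $L_2(\mu)$ norm is $\|\cdot\|_\mu$. A set is $t$-separated if its distinct members are at distance at least $t$. Throughout, $K=10^6$.
\end{notation}

\subsection{Learning Rates}

A \emph{class} is a nonempty set $\cH=\{h(\theta,\cdot):\theta\in\Theta\}$, where $\Theta$ is Polish and $h:\Theta\times\cX\to I$ is Borel. A \emph{learner} maps a labeled sample to a function $\cX\to[0,1]$. Its predictions must be universally measurable, and it may be randomized.

For a distribution $P$ on $\cX\times[0,1]$, let $\mu$ be its marginal on $\cX$, let $f(x)=\E[Y\mid X=x]$, and let $L_P(g)=\E(g(X)-Y)^2$. The \emph{learning curve} of $A$ on $P$ is
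\[
\cE_n(A,P)=\E_{S\sim P^n}L_P(A(S))-\inf_{h\in\cH}L_P(h)
=\E\|A(S)-f\|_\mu^2-\inf_{h\in\cH}\|h-f\|_\mu^2 .
\]
We call $P$ \emph{well specified} if the last infimum is zero, and we then take $f$ to be $I$-valued.

\begin{definition}
A function $R:\bbN\to(0,1]$ is a \underline{regular rate} if it is non-increasing, tends to zero, and $\phi(n)=nR(n)$ is non-decreasing. For real $t>0$ put $\phi(t)=\phi(\lceil t\rceil)$.
\begin{itemize}
\item $\cH$ is \underline{learnable at rate $R$} if some learner $A$ has $\limsup_n\cE_n(A,P)/R(n)<\infty$ for every $P$.
\item The rate is \underline{optimal} if, in addition, there is $c>0$ such that for every $A$ some $P$ has $\cE_n(A,P)\ge cR(n)$ infinitely often.
\end{itemize}
\end{definition}

Note that $\phi(1)\le\phi(jn)\le j\phi(n)$ for all $j,n\in\bbN$.

\subsection{Trees and Dimensions}

\begin{definition}
A \underline{design} $w$ is a list of points $x_1,\dots,x_m$, possibly with repetitions, with positive rational weights $w_1,\dots,w_m$. Put
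\[
|w|=\sum_iw_i,\qquad \|v\|_w^2=\sum_iw_iv_i^2,\qquad \mu_w=\frac1{|w|}\sum_iw_i\delta_{x_i}.
\]
A \underline{refinement} of $w$ is obtained by multiplying all weights by a rational $q\ge2$, and then appending zero or more points of total weight at most $q$.
\end{definition}

One may think of $w_i$ as the expected number of observations at $x_i$. Refinement increases the sample size, while changing the marginal so little that the previous sample size hardly detects it. Inside $\|\cdot\|_w$ we identify a function with its vector of values on the design.

\begin{definition}
For $d\in\bbN$, a \underline{$d$-cluster} on $w$ is a set $V\subseteq\bbQ^m$ of $2^d$ vectors such that
\[
d\le\|v-v'\|_w^2\le Kd\qquad\text{for all distinct }v,v'\in V.
\]
A function $h$ \underline{fits} $v\in V$ if $\|h-v\|_w<1/4$.
\end{definition}

\begin{definition}
A \underline{cluster tree} is an infinite rooted tree in which every node carries a design and a cluster on it, and has one outgoing edge for each vector of the cluster. The root has depth $1$. The class $\cH$ \underline{shatters} the tree if, for every finite path from the root, some $h\in\cH$ fits all vectors on the path. Suppose that every design other than the root's refines that of its parent. Then the tree is
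\begin{itemize}
\item a \underline{$d$-tree} if all its clusters are $d$-clusters;
\item an \underline{$R$-tree} if every node of depth $k$ with design $w$ has a $d$-cluster for some $d\ge k\,\phi(|w|)$.
\end{itemize}
The \underline{Le Cam--Littlestone dimension} $\LCL(\cH)$ is the supremum of the $d$ for which $\cH$ shatters a $d$-tree, and is $0$ if there is no such $d$.
\end{definition}

For power laws a simpler structure suffices. Given points $x_1,\dots,x_s$ and thresholds $r_1,\dots,r_s$, say that $h$ \emph{realizes} $\epsilon\in\{\pm1\}^s$ with margin $\gamma$ if $\epsilon_i(h(x_i)-r_i)\ge\gamma$ for all $i$. A class \emph{shatters the points with margin $\gamma$} if, for some thresholds, it realizes all $2^s$ patterns.

\begin{definition}
In a \underline{scaled VCL tree of exponent $p$}, each node of depth $k$ carries $s\ge k$ points with thresholds, and has one outgoing edge for each pattern in $\{\pm1\}^s$. The number $s$ may depend on the node, and the margin of the node is $s^{-1/p}$. The class $\cH$ shatters the tree if, for every finite path from the root, some $h\in\cH$ realizes all its patterns with their margins. The \underline{VCL exponent} $p(\cH)\in[0,\infty]$ is the supremum of the $p>0$ for which $\cH$ shatters such a tree, and is $0$ if there is no such $p$.
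\end{definition}

\subsection{Games, Aggregation and Entropy}

We use three published results.

\begin{theorem}[\citealp{GS53}; {\citealp[Theorem B.1]{BHMHY21}}]\label{thm:game}
Consider an infinite alternating game in which the adversary moves in a Polish space and the learner in a countable set. Suppose that the learner's winning set is coanalytic, and that each of its wins is decided after finitely many rounds. Then either the adversary has a winning strategy, or the learner has a universally measurable one.
\end{theorem}

\begin{theorem}[Progressive mixtures; \citealp{Catoni04,Audibert09}]\label{thm:mix}
Given functions $g_j:\cX\to[0,1]$ and positive weights with $\sum_j\lambda_j\le1$, there is a learner $A$ such that for all $P$ and $n$,
\[
\E_{S\sim P^n}L_P(A(S))\le\inf_j\Big(L_P(g_j)+\frac{2\ln(1/\lambda_j)}{n+1}\Big).
\]
\end{theorem}

\begin{theorem}[{\citealp[Theorem 1]{MV03}}]\label{thm:MV}
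There is an absolute $c_0>0$ as follows. If $N\ge2$ functions into $[0,1]$ are $t$-separated in $L_2(\mu)$, where $0<t<1$, then they shatter at least $c_0\log N/\log(2/t)$ points with margin $c_0t$.
\end{theorem}

We also use the inequalities of \citet{Hoeffding63} for independent variables, for sampling without replacement and for U-statistics. For $u,v\in I$ we have
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(v))\le\frac{(u-v)^2}{v(1-v)}\le\frac2\kappa(u-v)^2 .
\end{equation}

\begin{lemma}[Fano]\label{lem:fano}
If $d\in\bbN$ and $2^d$ distributions have pairwise divergences at most $d/10$, then every test among them has average error probability at least $1/4$.
\end{lemma}

\begin{proof}
Draw an index uniformly. Compare observing a draw from the indexed distribution with observing a draw from the first one. In the latter experiment a test succeeds with probability $2^{-d}$. If it succeeded with probability at least $3/4$ in the former, data processing would give $d/10\ge\mathrm{KL}(\mathrm{Ber}(3/4)\|\mathrm{Ber}(2^{-d}))\ge d/8$.
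\end{proof}

\section{Technical Overview}

Our first result decides learnability at every regular rate.

\begin{theorem}\label{thm:rates}
Let $R$ be a regular rate. A class $\cH$ is learnable at rate $R$ if and only if it shatters no $R$-tree.
\end{theorem}

The second describes the fast end of the range.

\begin{theorem}\label{thm:fine}
There are $a,b>0$, depending only on $\kappa$, as follows. Let $d=\LCL(\cH)$.
\begin{enumerate}
\item If $d=0$, then for every $\psi(n)=o(n)$ there is a learner $A$ such that, for every $P$, $\cE_n(A,P)\le e^{-\psi(n)}$ for all large $n$.
\item If $0<d<\infty$, there is a learner $A$ such that, for every $P$, $\cE_n(A,P)\le bd/n$ for all large $n$. Conversely, for every $A$ some $P$ has $\cE_n(A,P)\ge ad/n$ infinitely often.
\item If $d=\infty$, then for every $A$ and $C$ some $P$ has $\cE_n(A,P)\ge C/n$ infinitely often.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea for Theorems~\ref{thm:rates} and~\ref{thm:fine}]
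If there is a tree, Fano's inequality selects a branch on which a given learner fails at every deep node.

If there is none, the learner wins a game. In classification one plays that game on the training labels. Here we cannot, since no value of $f$ is ever observed. Moreover, when the game is continued its earlier points carry almost all the weight, so their values matter to a precision as fine as $n^{-1/2}$. Guessing them would cost a factor of $\log n$.

Instead, we collect all vectors in $I^n$ for which the game would end early on \emph{most orderings} of the sample. The true vector is very likely among them. Any local packing in this set is also local on the first few points of a typical ordering. A large packing would therefore supply a further move in a game that has ended. So the set has small local entropy, and can be learned.

To obtain the constant $d$, we cannot afford to guess the final position of the game either. We make that position a locally constant function of the vector. We then split a packing into a spread part and a spiked part, and exclude the two parts by two separate plays.
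\end{proof}

\begin{theorem}\label{thm:power}
Let $\alpha^*=2/(2+p(\cH))$.
\begin{enumerate}
\item If $0<\alpha<\alpha^*$, then $\cH$ is learnable at rate $n^{-\alpha}$.
\item If $\alpha^*<\alpha\le1$, there is a marginal $\mu$ such that for every learner $A$, some well-specified $P$ with marginal $\mu$ has $\limsup_nn^\alpha\cE_n(A,P)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof idea]
We convert each kind of tree into the other. Clusters contain large shattered sets by Theorem~\ref{thm:MV}. Shattered sets contain large clusters by the pigeonhole principle, once a Ramsey argument has fixed the values at all earlier points.
\end{proof}

The exponent also has a description that does not mention trees.

\begin{corollary}\label{cor:entropy}
$p(\cH)$ is the infimum of the $p>0$ such that, for every $\mu$, the closure of $\cH$ in $L_2(\mu)$ is a countable union of sets whose $\varepsilon$-covering numbers are $\exp(O(\varepsilon^{-p}))$.
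\end{corollary}

Finally, the range of rates in Theorem~\ref{thm:rates} cannot be reduced.

\begin{theorem}\label{thm:spectrum}
Every regular rate is optimal for some class on $\cX=[0,1]$.
\end{theorem}

\section{Proof of the Characterization}

\subsection{Upper Bound}

\subsubsection{Ingredients}

Fix a countable algebra that generates the Borel sets of $\cX$. Let $\cS$ be the simple functions over this algebra with values in $\bbQ\cap(0,1)$. This countable family approximates every $[0,1]$-valued function in every $L_2(\mu)$.

\begin{lemma}\label{lem:combine}
For any learners $A_1,A_2,\dots$ there is a learner $A$ such that
\[
\cE_n(A,P)\le\cE_{\lfloor n/2\rfloor}(A_j,P)+6j/n
\]
for all $P$, $j$ and $n\ge2$. Moreover, if $P$ is not well specified then $\cE_n(A,P)<0$ for all large $n$.
\end{lemma}

\begin{proof}
Train every $A_j$ on the first half of the sample. Apply Theorem~\ref{thm:mix} to the second half, giving weight $2^{-j-1}$ both to the output of $A_j$ and to the $j$th member of $\cS$. If $P$ is not well specified, some member of $\cS$ has loss strictly below $\inf_\cH L_P$.
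\end{proof}

For real $D\ge1$, a \emph{$D$-packing} is a finite set of at least $2^D$ vectors in $\bbR^n$ whose pairwise squared Euclidean distances lie in $[D,100D]$. The next lemma combines the net estimator of \citet{LeCam73} and \citet{Birge83} with a leave-one-out step in the spirit of \citet{HLW94} and \citet{FW02}.

\begin{lemma}\label{lem:small}
Let $D_0\ge1$. For each $\bx\in\cX^n$ let $G(\bx)\subseteq I^n$ contain no $D$-packing with $D\ge D_0$. Assume that $\{\bx:G(\bx)\cap Q\ne\varnothing\}$ is universally measurable for each closed box $Q$. Then there is a learner $A$ such that for every well-specified $P$,
\[
\cE_{n-1}(A,P)\le\frac{CD_0}{\kappa n}+\PP_{\bX\sim\mu^n}[f(\bX)\notin G(\bX)],
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
First fix $G=G(\bx)$. Cover $I^n$ by a fixed finite family of boxes in $I^n$ of diameter at most $1$. Among the centers of the boxes that meet $G$, greedily choose a maximal $12\sqrt{D_0}$-separated set $N$. For $\bY\in\{0,1\}^n$, let $\hat g(\bx,\bY)$ be the first point of $N$ nearest to $\bY$. If $N$ is empty, use the constant vector $1/2$.

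Consider a subset of $G$ of diameter at most $\Delta$, where $\Delta\ge10\sqrt{D_0}$. A maximal $\Delta/10$-separated subset of it has fewer than $2^{\Delta^2/100}$ points, and splits it into that many parts of diameter at most $\Delta/5$. Iterating gives at most $2^{\Delta^2/96}$ parts of diameter less than $10\sqrt{D_0}$. Each point of $N$ is within $1$ of a point of $G$, and these points of $G$ are $10\sqrt{D_0}$-separated. Hence any ball of radius $t$ contains at most $2^{(t+1)^2/24}$ points of $N$.

Let $g\in G$, and let the $Y_i\sim\mathrm{Ber}(g_i)$ be independent. Choose $v_0\in N$ with $t_0=\|v_0-g\|\le13\sqrt{D_0}$. A point $v\in N$ with $t=\|v-g\|\ge26\sqrt{D_0}$ is selected only if
\[
2\langle\bY-g,v-v_0\rangle\ge t^2-t_0^2 .
\]
Since $\|v-v_0\|\le t+t_0$, Hoeffding's inequality bounds the probability of this by $e^{-(t-t_0)^2/2}\le e^{-t^2/8}$. Summing over the shells $j\le t<j+1$,
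\begin{equation}\label{eq:denoise}
\E\|\hat g-g\|^2\le26^2D_0+\sum_{j\ge1}(j+1)^2\,2^{(j+2)^2/24}e^{-j^2/8}\le CD_0 .
\end{equation}

The learner replaces each label $y$ by a $\mathrm{Ber}(y)$ bit, which preserves $f$. It inserts the test point into the sample at a uniformly random position $i\in[n]$, gives it the label $0$, and predicts $\hat g_i$. Its expected squared error is
\[
\frac1n\sum_{i=1}^n\E\big(\hat g_i(\bX,\bY^{i\to0})-f(X_i)\big)^2,
\]
where $(\bX,\bY)$ is an i.i.d.\ sample of size $n$ with binary labels, and $\bY^{i\to0}$ has its $i$th entry set to zero. Given $\bX$ and the other labels, $Y_i=0$ with probability at least $\kappa$. So, given $\bX$, the $i$th term is at most $1/\kappa$ times the same term with $\bY$ in place of $\bY^{i\to0}$. Apply \eqref{eq:denoise} when $f(\bX)\in G(\bX)$, and bound the error by $1$ otherwise.
\end{proof}

Consider a universally measurable property of pairs $(\bz,y)$, where $\bz$ is a finite or infinite sequence of at least $s$ points and $y$ is a sequence of values of the same length. Call it \emph{$s$-hereditary} if it is preserved by permuting or deleting coordinates after the first $s$. Its \emph{consensus set} on $\bx\in\cX^n$, for $n\ge s$, is
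\[
\{g\in I^n:\ (\bx_\pi,g_\pi)\text{ has the property for at least $90\%$ of the permutations $\pi$ of $[n]$}\}.
\]

\begin{lemma}\label{lem:consensus}
Let $\bX\sim\mu^\bbN$. Suppose that $(\bX,f(\bX))$ has an $s$-hereditary property with probability at least $0.95$. Then $f(\bX_{\le n})$ lies in the consensus set on $\bX_{\le n}$ with probability at least $1-e^{-\lfloor n/s\rfloor/200}$.
\end{lemma}

\begin{proof}
Given $\bX_{\le s}$, the property has probability $0$ or $1$, by the Hewitt--Savage law. So it agrees almost surely with an event $\{\bX_{\le s}\in B\}$, where $\mu^s(B)\ge0.95$. By exchangeability and heredity, almost surely every permutation $\pi$ of $[n]$ with $(X_{\pi(1)},\dots,X_{\pi(s)})\in B$ yields a finite pair with the property. The fraction of such $\pi$ is a U-statistic of order $s$ with mean at least $0.95$. Hoeffding's bound for a downward deviation of $0.05$ is $\exp(-2\lfloor n/s\rfloor\,0.05^2)$.
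\end{proof}

\subsubsection{The Cluster Game}

Assume that $\cH$ shatters no $R$-tree, or that it shatters no $d$-tree for a given $d$. In the second case put $\phi\equiv1$.

In each round of the \emph{cluster game}, the adversary presents a design and a cluster, subject to the rules for successive nodes of the tree in question. The learner answers with a vector of the cluster. The learner wins once the adversary breaks a rule, or once no $h\in\cH$ fits all answers so far. The existence of a fitting hypothesis is an analytic condition, so Theorem~\ref{thm:game} applies. A winning strategy for the adversary is a shattered tree. Hence the learner has a universally measurable winning strategy $\sigma$.

A \emph{code} is a finite legal sequence of adversary moves in which the points are positive integers, called indices. Given a sequence $\bz$, substituting $z_i$ for $i$ turns a code into a legal play against $\sigma$. There are countably many codes. Number them so that code $c$ uses only indices in $[c]$, repeating the empty code as needed. Let $W_c$ be one plus the total weight of the last design of $c$, with $W_c=1$ for the empty code.

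\begin{definition}
Let $\bz$ have length at least $c$. Consider all ways of extending code $c$ by one move that uses only indices of $\bz$. Let $F_c(\bz)$ be the set of $I$-valued sequences $y$, of the same length as $\bz$, that fit none of $\sigma$'s answers to these last moves. Here $y$ is viewed as a function on the indices.

A code is \emph{$m$-flat} if each of its designs lists $1,\dots,m$ with equal weights. Number the $m$-flat codes separately. For $\bz\in\cX^m$, define $F'_c(\bz)\subseteq I^m$ in the same way, using only $m$-flat codes and extensions.
\end{definition}

\begin{claim}\label{clm:F}
The sets $F_c(\bz)$ and $F'_c(\bz)$ are closed, and the property $y\in F_c(\bz)$ is $c$-hereditary. Furthermore:
\begin{enumerate}
\item If $\bz$ is infinite and $y$ is a pointwise limit of sequences $h_j(\bz)$ with $h_j\in\cH$, then $y\in F_c(\bz)$ for some $c$.
\item If the rules allow a $d$-cluster on the design $w$ after code $c$, then $F_c(\bz)$ does not contain $2^d$ vectors whose pairwise squared $w$-distances lie in the open interval $(d,Kd)$.
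\end{enumerate}
Both items also hold for $F'_c(\bz)$, with $\bz\in\cX^m$ and $m$-flat designs.
\end{claim}

\begin{proof}
Fitting is an open condition. Permuting later coordinates leaves the available moves unchanged, and deleting them only removes moves. This gives the first sentence.

If item 1 failed, we could extend the empty code forever so that $y$ fits every answer. Any finite number of these answers is then fit by some $h_j$, so $\sigma$ would lose.

For item 2, approximate the $2^d$ vectors by rational ones. This gives a legal move, and whatever $\sigma$ answers is fit by a member of $F_c(\bz)$, a contradiction. The flat case is identical.
\end{proof}

If $P$ is well specified, some sequence in $\cH$ converges to $f$ almost everywhere. So item 1 applies almost surely to $(\bX,f(\bX))$ with $\bX\sim\mu^\bbN$, and its flat version applies to every finite prefix.

\begin{remark}\label{rem:meas}
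The list $\omega(\bx)$ of $\sigma$'s answers to all codes on $\bx$ is a universally measurable function of $\bx$. In each set used below, membership of $g$ is a Borel condition on $(\omega(\bx),g)$. Meeting a box is therefore an analytic condition on $\omega(\bx)$. This gives the measurability required by Lemma~\ref{lem:small}.
\end{remark}

\subsubsection{Regular Rates}

Let $G_s(\bx)$ be the consensus set of the $s$-hereditary property ``$y\in F_c(\bz)$ for some $c\le s$''.

\begin{lemma}\label{lem:coarse}
For each $s$ there is $C_s$ such that, for all $n\ge s$ and $\bx\in\cX^n$, the set $G_s(\bx)$ contains no $D$-packing with $D\ge C_s\phi(n)$.
\end{lemma}

\begin{proof}
Let $U\subseteq G_s(\bx)$ be a $D$-packing. Put $\rho^2=D/n\le1$ and fix $g^0\in U$. For each $g\in U$ and a uniform permutation $\pi$, Markov's inequality gives
\[
\sum_{i\le s}(g-g^0)_{\pi(i)}^2\le1000s\rho^2
\]
with probability at least $0.9$. Also $g_\pi\in\bigcup_{c\le s}F_c(\bx_\pi)$ with probability at least $0.9$. So for some $\pi$ both statements hold for at least half of $U$. Reorder the coordinates by this $\pi$.

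At least $|U|/(2s)$ of these vectors lie in one set $F_c(\bx)$. Their first $s$ coordinates lie in a cube of side $2\rho\sqrt{1000s}$. Divide it into at most $(2\sqrt{1000sW_c}+1)^s$ cubes of side at most $\rho/\sqrt{W_c}$. This count does not depend on $n$ or $D$. So if $C_s$ is large, one cube accounts for a set $U'\subseteq F_c(\bx)$ with $|U'|\ge2^{D/2}$.

In the game for $R$-trees let $d=\lfloor D/2\rfloor$. In the game for $d$-trees, take $C_s\ge2d$. In both cases $|U'|\ge2^d$. Choose a rational $q\in[2d/\rho^2,3d/\rho^2]$, so that $q\ge2$. Multiply the weights in the last design of $c$, if there is one, by $q$. Append all $n$ indices with weight $q/n$ each. Call the resulting design $w$.

For distinct members of $U'$, the old points contribute at most $q\rho^2$ to the squared $w$-distance. The new points contribute between $q\rho^2$ and $100q\rho^2$. So the squared distance lies in $[2d,303d]$. Also $|w|=qW_c\le2W_cn$, whence $\phi(|w|)\le\lceil2W_c\rceil\phi(n)$. Only $s$ codes are involved, so for large $C_s$ the rules allow a $d$-cluster on $w$ after $c$. This contradicts Claim~\ref{clm:F}.
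\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rates}]
Let $A_s$ be the learner of Lemma~\ref{lem:small} for $G_s$, with $D_0=\max\{1,C_s\phi(n)\}$. Let $P$ be well specified. By Claim~\ref{clm:F}, for some $s$ we have $f(\bX)\in\bigcup_{c\le s}F_c(\bX)$ with probability at least $0.95$. Lemmas~\ref{lem:small}, \ref{lem:consensus} and~\ref{lem:coarse} give
\[
\cE_{n-1}(A_s,P)\le\frac{CD_0}{\kappa n}+e^{-\lfloor n/s\rfloor/200}=O(R(n)).
\]
Combine the learners $A_s$ by Lemma~\ref{lem:combine}. Since $R(\lfloor n/2\rfloor+1)\le2R(n)$ and $1/n=O(R(n))$, the result learns at rate $R$ on every $P$.
\end{proof}

\subsubsection{Finite Dimension}

The constant just obtained depends on $P$ through $s$. We now remove this dependence. Let $d=\LCL(\cH)+1<\infty$, and use the game for $d$-trees. Set
\[
N=2^{2d+1},\qquad M=100N,\qquad \Lambda_c=400Mc^2W_c,
\]
and choose integers $m_c$ with
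\begin{equation}\label{eq:mc}
N^2\exp\big(-2m_c/(128M\Lambda_c)^2\big)\le2^{-c}/100 .
\end{equation}

\begin{definition}
A pair $(\bz,y)$ is \underline{$s$-stable with label $(c,c')$} if $c,c',m_c\le s$ and:
\begin{itemize}
\item $y\in F_c(\bz)$ and $y_{\le m_c}\in F'_{c'}(\bz_{\le m_c})$;
\item every $y'\in I^s$ with $\|y'-y_{\le s}\|_\infty\le1/s$ satisfies $y'\notin F_j(\bz_{\le s})$ for all $j<c$, and $y'_{\le m_c}\notin F'_j(\bz_{\le m_c})$ for all $j<c'$.
\end{itemize}
\end{definition}

Stability is $s$-hereditary. By compactness its second condition is open in $y$ and the list of answers, so Remark~\ref{rem:meas} applies. Let $G_s^*(\bx)\subseteq G_s(\bx)$ be its consensus set. We make two observations.

First, if $P$ is well specified then almost surely $(\bX,f(\bX))$ is $s$-stable for all large $s$. Indeed, take the least $c$, and then the least $c'$, provided by Claim~\ref{clm:F}. Each of the finitely many earlier codes is ruled out by a single answer that $f(\bX)$ fits. Such an answer involves finitely many coordinates, and all nearby vectors also fit it.

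Second, suppose that $y$ and $y'$ are both $s$-stable on $\bz$, and differ by at most $1/s$ in each of the first $s$ coordinates. Then they have the same label. If $y'$ had the smaller $c$, its first condition and heredity would contradict the second condition for $y$. By symmetry the two values of $c$ agree, and the same argument then applies to $c'$.

\begin{lemma}\label{lem:fine}
For each $s$ there is $n_s\ge s$ such that, for all $n\ge n_s$ and $\bx\in\cX^n$, the set $G_s^*(\bx)$ contains no $D$-packing with $D\ge2d+1$.
\end{lemma}

\begin{proof}
Suppose that it contains one. By Lemma~\ref{lem:coarse}, $D<C_s$. So by choosing $n_s$ large we may assume that $\rho^2=D/n$ is as small as we wish in terms of $s$. Let $U$ consist of $N$ members of the packing, fix $g^0\in U$, and define
\[
e_i=\rho^{-2}\sum_{g\in U}(g_i-g_i^0)^2,\qquad E_c=\{i\in[n]:e_i>M\Lambda_c\}.
\]
The average of the $e_i$ is at most $M$, so $|E_c|\le n/\Lambda_c$. Also $(g_i-g'_i)^2\le4\rho^2e_i$ for $g,g'\in U$.

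Let $\pi$ be a uniform permutation, and consider the following events.
\begin{enumerate}
\item[(i)] $e_{\pi(i)}\le100Mi^2$ for all $i$. By Markov's inequality this fails with probability at most $0.02$.
\item[(ii)] For all $c$ with $m_c\le n$, and all $g,g'\in U$,
\[
\frac1{m_c}\sum_{i\le m_c}(g-g')_{\pi(i)}^2\ge\frac1n\sum_{i\notin E_c}(g_i-g_i')^2-\frac{\rho^2}{32}.
\]
The summands outside $E_c$ are at most $4M\Lambda_c\rho^2$. By Hoeffding's inequality without replacement and \eqref{eq:mc}, this fails with probability at most $0.01$.
\item[(iii)] For a given $g\in U$: $\frac1m\sum_{i\le m}(g-g^0)_{\pi(i)}^2\le1000\rho^2$ for all $m\le n$. In the order $m=n,\dots,1$, these averages form a nonnegative martingale with mean at most $100\rho^2$. By Doob's inequality this fails with probability at most $0.1$.
\item[(iv)] For a given $g\in U$: $(\bx_\pi,g_\pi)$ is $s$-stable. This fails with probability at most $0.1$.
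\end{enumerate}
For each $g$, all four hold with probability more than $1/2$. So there is a $\pi$ satisfying (i) and (ii), for which (iii) and (iv) hold on a set $U'\subseteq U$ with $|U'|\ge2^{2d}$. Reorder the coordinates by $\pi$. By (i),
\begin{equation}\label{eq:anchor}
(g_i-g'_i)^2\le400Mi^2\rho^2\qquad(g,g'\in U).
\end{equation}
As $\rho$ is small, the second observation shows that all members of $U'$ have one label $(c,c')$.

Let $U_1$ and $U_2$ be maximal $\rho/4$-separated subsets of $U'$ for the respective seminorms
\[
\Big(\frac1n\sum_{i\in E_c}v_i^2\Big)^{1/2}\qquad\text{and}\qquad\Big(\frac1n\sum_{i\notin E_c}v_i^2\Big)^{1/2}.
\]
Assign to each $g\in U'$ a nearest point in each. Two vectors with the same assignments satisfy $\|g-g'\|^2/n\le\rho^2/2$, so they are equal. Hence $|U_1||U_2|\ge2^{2d}$, and there are two cases.

\emph{Spiked case: $|U_1|\ge2^d$.} Choose a rational $q$ with $q\Lambda_c\rho^2\in[32d,64d]$. Since $\rho$ is small, $q\ge2$. Multiply the weights in the last design of $c$, if there is one, by $q$. Append each index of $E_c$ with weight $q\Lambda_c/n$. The appended weight is at most $q$, so the design is legal. For distinct members of $U_1$, the old points contribute at most $q\Lambda_c\rho^2$ to the squared distance, by \eqref{eq:anchor}. The new points contribute between $q\Lambda_c\rho^2/16$ and $100q\Lambda_c\rho^2$. The total lies in $[2d,6464d]$, which contradicts Claim~\ref{clm:F} for $F_c$.

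\emph{Spread case: $|U_2|\ge2^d$.} By (ii) and (iii), distinct members of $U_2$ have mean squared difference between $\rho^2/32$ and $4000\rho^2$ on the first $m_c$ coordinates. Give these coordinates equal weights, with a rational total $t$ such that $t\rho^2\in[64d,128d]$. Since $\rho$ is small and $m_c,c'\le s$, this design is legal after the flat code $c'$. The squared distances lie in $[2d,512000d]$, which contradicts Claim~\ref{clm:F} for $F'_{c'}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fine}, item 2]
Let $s(n)$ be the largest $s\le\sqrt n$ with $n_s\le n$. It is defined for large $n$ and tends to infinity. Let $A_1$ be the learner of Lemma~\ref{lem:small} for $G^*_{s(n)}$, with $D_0=2d+1$. For well-specified $P$, the first observation and Lemma~\ref{lem:consensus} give, for all large $n$,
\[
\cE_{n-1}(A_1,P)\le\frac{C(2\,\LCL(\cH)+3)}{\kappa n}+e^{-\lfloor\sqrt n\rfloor/200}.
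\]
Lemma~\ref{lem:combine} with $j=1$ extends this to every $P$, at the cost of halving the sample and adding $6/n$. Since $\LCL(\cH)\ge1$, the theorem's bound follows with $b=O(1/\kappa)$.
\end{proof}

\subsubsection{Dimension Zero}

\begin{proof}[Proof of Theorem~\ref{thm:fine}, item 1]
Use the game for $1$-trees. Let $Q\subseteq\bbR^c$ be a closed rational box with sides at most $W_c^{-1/2}$, and let $\bz\in\cX^{c+1}$. We claim that all $y\in F_c(\bz)$ with $y_{\le c}\in Q$ have the same last coordinate. Suppose that two of them differ there. Multiply the weights in the last design of $c$ by $q$, and append the index $c+1$ with weight $q$. The two vectors have squared distance $q\lambda$, where $0<\lambda\le2$ does not depend on $q$. A rational $q\in[4/\lambda,8/\lambda]$ contradicts Claim~\ref{clm:F}.

Let $g_{c,Q}(x)$ be this common coordinate for $\bz=(X_1,\dots,X_c,x)$, or $1/2$ if there is no such $y$. It is universally measurable by Remark~\ref{rem:meas}. If $P$ is well specified, then almost surely some $(c,Q)$ has $f(\bX)\in F_c(\bX)$ and $f(\bX_{\le c})\in Q$. By heredity, $g_{c,Q}(X_i)=f(X_i)$ for all $i>c$. These points are independent of $g_{c,Q}$, so almost surely some $g_{c,Q}$ equals $f$ almost everywhere.

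List the functions $g_{c,Q}$ and the members of $\cS$ as $g_1,g_2,\dots$, with $g_j$ depending only on $\bX_{\le j}$. Given $2t$ examples, form $g_1,\dots,g_t$ from the first half. Let $\tilde g_t$ be the first of them whose empirical loss on the second half is within $t^{-1/4}$ of the smallest. With probability tending to one, all $t$ empirical losses are within $t^{-1/4}/2$ of their means. Thus $\|\tilde g_t-f\|_\mu\to0$ in probability, for every $P$. If $P$ is well specified, then with probability tending to one the first $g_j$ equal to $f$ passes the test and its finitely many predecessors fail. In both cases, with $\Delta=\inf_\cH\|h-f\|_\mu^2$,
\[
\eta_t=\PP\big[\|\tilde g_t-f\|_\mu^2>\Delta/4\big]\longrightarrow0 .
\]

We may assume $\psi\ge1$. Run this rule on $k=\lceil\psi(n)\rceil$ disjoint blocks, with $t=\lfloor n/(2k)\rfloor\to\infty$, and output the pointwise median. Call a block good if its squared error is at most $\Delta/4$. Suppose that at least $3k/4$ blocks are good. At each $x$, at least $k/4$ good predictions are as far from $f(x)$ as the median is. So the median has squared error at most $\Delta$, and its excess loss is not positive. The remaining event has probability at most $2^k\eta_t^{k/4}\le e^{-k}$ for large $n$.
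\end{proof}

\subsection{Lower Bound}

\begin{claim}\label{clm:limit}
If each of the designs $w^1,w^2,\dots$ refines the previous one, there is a countably supported probability measure $\mu$ with $\mu\ge(1-2/|w^j|)\mu_{w^j}$ for every $j$.
\end{claim}

\begin{proof}
Refinement gives $|w^{j+1}|\ge2|w^j|$ and $\mu_{w^{j+1}}\ge(1-1/|w^j|)\mu_{w^j}$. So the measures converge in total variation. The limit has the stated property because $\sum_{l\ge j}1/|w^l|\le2/|w^j|$.
\end{proof}

\begin{lemma}\label{lem:lower}
Suppose that $\cH$ shatters a cluster tree. Suppose also that each infinite branch $\beta$ has a countably supported probability measure $\mu_\beta$ with $\mu_\beta\ge(1-2/|w|)\mu_w$ for all designs $w$ on $\beta$. Then for every learner $A$ there are a branch $\beta$ and a well-specified $P$ with marginal $\mu_\beta$ as follows. If a node of $\beta$ has a $d$-cluster on $w$, and $n=\lfloor\kappa|w|/(40K)\rfloor\ge1$, then
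\begin{equation}\label{eq:lower}
\cE_n(A,P)\ge\frac{ad}{n},\qquad\text{where }a=\frac{\kappa}{20480K}.
\end{equation}
\end{lemma}

\begin{proof}
For a branch $\beta$, choose $h_k\in\cH$ that fits its first $k$ vectors. A subsequence converges pointwise on the countable support of $\mu_\beta$, say to $f_\beta$. Let $P_\beta$ have marginal $\mu_\beta$ and labels $\mathrm{Ber}(f_\beta(X))$. It is well specified by dominated convergence.

Fix a node with $n\ge1$ and cluster $V$. We claim that some $v\in V$ is such that \eqref{eq:lower} holds at this node for \emph{every} branch through the edge $v$. Otherwise choose a violating branch through each $v$, and denote its objects by $f_v,\mu_v,P_v$. Since $\|f_v-v\|_w\le1/4$,
\[
d/4\le\|f_v-f_{v'}\|_w^2\le2Kd\qquad(v\ne v').
\]
Let $Q_v$ have marginal $\mu_w$ and labels $\mathrm{Ber}(f_v(X))$. By \eqref{eq:kl},
\[
\mathrm{KL}(Q_v^n\|Q_{v'}^n)\le\frac{4Kdn}{\kappa|w|}\le\frac d{10}.
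\]
Consider the test that returns the $v$ minimizing $\|A(S)-f_v\|_w$. By Lemma~\ref{lem:fano}, it errs with probability at least $1/4$ under some $Q_v^n$. The total variation distance between $Q_v^n$ and $P_v^n$ is at most $2n/|w|\le1/8$. So under $P_v^n$ it errs with probability at least $1/8$, and an error implies $\|A(S)-f_v\|_w^2\ge d/16$. Since $\mu_v\ge\mu_w/2$ and $n\ge\kappa|w|/(80K)$,
\[
\cE_n(A,P_v)\ge\frac{d}{256|w|}\ge\frac{ad}n .
\]
This contradiction proves the claim. Starting at the root, follow such an edge at every node with $n\ge1$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:rates} and~\ref{thm:fine}]
By Claim~\ref{clm:limit}, Lemma~\ref{lem:lower} applies to $d$-trees and to $R$-trees. Along a branch, $n\to\infty$. A $d$-tree thus gives $\cE_n\ge ad/n$ infinitely often, which completes items 2 and 3 of Theorem~\ref{thm:fine}. In an $R$-tree, the node of depth $k$ gives $\cE_n\ge ak\phi(|w|)/n\ge akR(n)$. So $\cH$ is not learnable at rate $R$.
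\end{proof}

\section{Results for Power Laws and Other Rates}

\subsection{The Optimal Exponent}

For $0<\alpha\le1$ put $p_\alpha=2(1-\alpha)/\alpha$, so that $\alpha=2/(2+p_\alpha)$.

\begin{proof}[Proof of Theorem~\ref{thm:power}, item 1]
Choose $p$ with $p(\cH)<p<p_\alpha$. If $\cH$ is not learnable at rate $R(n)=n^{-\alpha}$, it shatters an $R$-tree. For a node $u$, let $\cH_u$ be the nonempty set of hypotheses that fit the path to $u$. We show the following: for every $u$ and $k$ there are $s\ge k$ points with thresholds such that each pattern is realized with margin $s^{-1/p}$ by all of $\cH_{u'}$, for some descendant $u'$ of $u$. Applying this recursively builds a shattered scaled VCL tree of exponent $p$, a contradiction.

By moving down from $u$, we may assume that it has a $d$-cluster $V$ on $w$ with $d$ as large as we wish. Since $d\ge|w|^{1-\alpha}$, we have $d/|w|\ge d^{-2/p_\alpha}$. Put $t=d^{-1/p_\alpha}/2$. The weights of the points of $w$ at least double at each later step. So below each edge $v\in V$ there is a node $u_v$ such that members of $\cH_{u_v}$ differ by at most $c_0t/2$ at every point of $w$.

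Pick $h_v\in\cH_{u_v}$. These $2^d$ functions are $\sqrt d/2$-separated in $\|\cdot\|_w$, hence $t$-separated in $L_2(\mu_w)$. By Theorem~\ref{thm:MV}, they shatter $s=\Omega(d/\log d)$ points of $w$ with margin $c_0t$. A pattern realized in this way by $h_v$ is realized by all of $\cH_{u_v}$ with margin $c_0t/2$. As $p<p_\alpha$, for large $d$ we have $c_0t/2\ge s^{-1/p}$ and $s\ge k$.
\end{proof}

For item 2, fix a shattered scaled VCL tree of exponent $p>p_\alpha$. Call a subclass \emph{rich} if it shatters the subtree rooted at some node.

If a rich class is split into finitely many parts, then some part is rich. Otherwise, start at the node in question and follow a finite path that the first part cannot realize. Continue with one that the second part cannot realize, and so on. No member of the class realizes the whole path.

\begin{claim}\label{clm:step}
Let $\cG$ be rich, let $w$ be any design, and let $j\in\bbN$. There are a refinement $w'$ of $w$ and a $d$-cluster on $w'$ with $d\ge j|w'|^{1-\alpha}$, such that each vector of the cluster is fit by every member of some rich subclass of $\cG$.
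\end{claim}

\begin{proof}
Take a node with $s$ points in a subtree shattered by $\cG$, and let $\gamma=s^{-1/p}$. We can make $s$ arbitrarily large. Implied constants below may depend on $w$ and $p$, but not on $s$.

Fix a rational grid in $[0,1]$ with mesh $\eta\in[\gamma/(2s),\gamma/s]$. For each pattern $\epsilon$, the members of $\cG$ that realize it form a rich class. Split this class according to the values, rounded to the grid, at the points of $w$ and at the $s$ new points. Choose a rich part $\cG_\epsilon$, and let $y_\epsilon$ be its rounded vector.

By the Gilbert--Varshamov bound there are $2^{\Omega(s)}$ patterns at pairwise Hamming distance at least $s/4$. There are only $s^{O(1)}$ roundings on $w$. So we may keep $2^{\Omega(s)}$ of these patterns whose vectors $y_\epsilon$ agree on $w$. In the root-mean-square distance on the new points, these vectors are $\gamma/2$-separated and have diameter at most $1$.

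A maximal $\rho$-separated subset splits a set of diameter at most $4\rho$ into parts of diameter at most $2\rho$. Do this for $\rho=1/4,1/8,\dots$, ending with the first $\rho<\gamma/4$. After these $O(\log s)$ steps all parts are singletons. So for some dyadic $\rho\in[\gamma/8,1/4]$ there are $2^d$ vectors with pairwise distances in $[\rho,4\rho]$, where $d=\Omega(s/\log s)$ and $d\le s$.

Let $q=d/\rho^2$. Multiply the weights of $w$ by $q$, and append the $s$ points with weight $q/s$ each. The squared distances in this refinement $w'$ lie in $[d,16d]$, and $|w'|=O(d/\gamma^2)$. Since $|w'|\eta^2=O(1/s)$, every member of $\cG_\epsilon$ fits $y_\epsilon$ when $s$ is large. Finally,
\[
\frac d{|w'|^{1-\alpha}}=\Omega\big(d^\alpha s^{-2(1-\alpha)/p}\big)\longrightarrow\infty,
\]
because $p>p_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}, item 2]
Build a cluster tree in breadth-first order, starting from the rich class $\cH$ and an arbitrary design. At the $j$th node, apply Claim~\ref{clm:step} to the rich class on its incoming edge and to the design of the $(j-1)$th node, whether or not that node is its parent. The rich classes decrease along each path, so $\cH$ shatters the tree.

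All the designs form one chain of refinements. Claim~\ref{clm:limit} therefore gives a single measure $\mu$ that serves for every branch in Lemma~\ref{lem:lower}. If the $j$th node lies on the branch given by that lemma and $j$ is large, then $\cE_n\ge aj|w|^{1-\alpha}/n\ge aj\,n^{-\alpha}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
Let $\alpha=2/(2+p)$. Suppose that $p>p(\cH)$, and let $A$ learn at rate $n^{-\alpha}$. Fix $\mu$. The closure of $\cH$ is the union over $j$ of the sets $B_j$ of those $f$ in it for which, with labels $\mathrm{Ber}(f(X))$, we have $\cE_n\le jn^{-\alpha}$ for all $n$. Take an $\varepsilon$-separated subset of $B_j$ of diameter at most $4\varepsilon$. With $n=\lceil(20j/\varepsilon^2)^{1/\alpha}\rceil$ examples, Markov's inequality shows that $A$ identifies each of its members with error probability at most $1/5$. By \eqref{eq:kl} and Lemma~\ref{lem:fano}, the logarithm of its size is $O(n\varepsilon^2)=O(\varepsilon^{-p})$. Summing over dyadic scales bounds the covering numbers of $B_j$.

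Conversely, suppose that the decompositions exist for $p$, and fix $\mu$. Take a smallest $n^{-1/(2+p)}$-net of the $j$th set, and spread weight $2^{-j}$ evenly over it. Theorem~\ref{thm:mix} gives a learner with $\cE_n=O(n^{-\alpha})$ on every well-specified $P$ with marginal $\mu$. As $\mu$ was arbitrary, item 2 of Theorem~\ref{thm:power} gives $p\ge p(\cH)$.
\end{proof}

\begin{remark}[Cross-entropy]
Theorems~\ref{thm:rates} and~\ref{thm:power}, and items 2 and 3 of Theorem~\ref{thm:fine}, also hold for the loss $-y\ln g(x)-(1-y)\ln(1-g(x))$. Its excess over the Bayes risk is always at least $2\|g-f\|_\mu^2$. It is at most $(2/\kappa)\|g-f\|_\mu^2$ for $I$-valued $g$, which includes the hypotheses and the outputs in Lemma~\ref{lem:small}. The loss is exp-concave, so Theorem~\ref{thm:mix} and Lemma~\ref{lem:combine} remain valid.
\end{remark}

\subsection{Examples}\label{sec:examples}

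\paragraph{Linear models.}
If $\cH$ is convex of affine dimension $k\ge1$, then $k\le\LCL(\cH)=O(k)$. Hypotheses that fit the vectors of a $d$-cluster are $\sqrt d/2$-separated and have diameter $O(\sqrt d)$, so a volume bound gives $d=O(k)$. Conversely, choose $k$ points on which the restriction of $\cH$ has nonempty interior. Every ball in $\bbR^k$ contains a $k$-cluster for all sufficiently large equal weights. Repeating this in a small ball around each vector gives a $k$-tree.

\paragraph{Convex classes.}
Let the fat-shattering exponent $p^*$ be the supremum of the $p$ for which $\cH$ shatters $s$ points with margin $s^{-1/p}$ for arbitrarily large $s$, or $0$ if there is none. Clearly $p(\cH)\le p^*$. For convex $\cH$ equality holds. Indeed, let $p<p^*$. Any shrunken copy $\cG=(1-\lambda)h+\lambda\cH$ with $\lambda>0$ shatters $s$ points with margin $2s^{-1/p}$ for arbitrarily large $s$. Shrinking $\cG$ by the factor $s^{-1/p}$ toward the witness of a pattern gives a copy inside $\cG$, all of whose members realize that pattern with margin $s^{-1/p}$. Recursion gives the tree.

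\paragraph{A non-convex class.}
Consider the coordinatewise monotone functions $\bbN^2\to\{\kappa,1-\kappa\}$, an example taken from \citet{BHMHY21}. They shatter every antichain with a constant margin, so $p^*=\infty$. The class is closed under pointwise limits, and is countable by Dickson's lemma. Distinct branches of a shattered cluster tree give distinct pointwise limits, so $\LCL(\cH)=0$. Thus the class has nearly exponential curves, and $p(\cH)=0$.

\subsection{Every Regular Rate Occurs}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
If $\phi$ is bounded, then $R(n)=\Theta(1/n)$. The constant functions then suffice, by Theorem~\ref{thm:fine} and the first example.

Otherwise choose $n_1<n_2<\cdots$ with $\phi(n_1)\ge1$, $\phi(n_{k+1})\ge2\phi(n_k)$ and $R(n_{k+1})\le R(n_k)/4$. Let $d_k$ be the largest power of two that is at most $\phi(n_k)$. Let $\gamma_k=\delta\sqrt{R(n_k)}$, where $\delta>0$ satisfies $2\delta\le1/2-\kappa$ and $160\delta^2\le\kappa$. Let $\chi_{kj}$ be the Haar function with values $\pm1$ on the $j$th dyadic interval of length $1/d_k$. Define
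\[
\cH=\Big\{\frac12+\sum_{k\ge1}\gamma_k\sum_{j\le d_k}\epsilon_{kj}\chi_{kj}:\ \epsilon_{kj}\in\{\pm1\}\Big\}.
\]

For $n_k\le n<n_{k+1}$, truncating after level $k$ gives at most $2^{2d_k}$ functions that approximate $\cH$ uniformly to within $2\gamma_{k+1}$. On well-specified distributions, Theorem~\ref{thm:mix} gives $\cE_n=O(\gamma_{k+1}^2+d_k/n)=O(R(n))$. Lemma~\ref{lem:combine} handles the other distributions.

For the lower bound, take the uniform marginal, Bernoulli labels, and independent uniform signs. Given a learner with $n_k$ examples, estimate $\epsilon_{kj}$ by the sign of the inner product of its output with $\chi_{kj}$. Let $Z_k(\epsilon)\in[0,1]$ be the expected fraction of wrong estimates at level $k$. By \eqref{eq:kl}, flipping one sign at this level changes the law of the sample by a divergence of at most $8n_k\gamma_k^2/(\kappa d_k)\le1/10$. So Lemma~\ref{lem:fano} gives $\E_\epsilon Z_k\ge1/4$. By the reverse Fatou lemma, some $\epsilon$ has $Z_k(\epsilon)\ge1/5$ for infinitely many $k$. For these $k$, Bessel's inequality gives $\cE_{n_k}\ge\gamma_k^2Z_k\ge\delta^2R(n_k)/5$.
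\end{proof}

\section{Directions for Future Work}

Our lower bounds need noise around every prediction. If hypotheses may reach the ends of the label range, the upper bounds still apply after rescaling, but they need not be tight. A theory for that case would interpolate between $\LCL$ and the VCL dimension. Noiseless regression with the absolute loss is also not covered by our results.

When $\LCL(\cH)=0$, we have not separated $e^{-cn}$ from $e^{-o(n)}$; \citet{HRW26} give results on this distinction. We have also made no attempt to optimize the ratio $b/a$.

Finally, as in Theorem~\ref{thm:binary}, our lower bounds hold for infinitely many sample sizes. It would be interesting to know which classes force a power law at every large sample size, and whether a combinatorial structure determines that exponent too.

\end{document}
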